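# No Convex Penalty Beats the Tensor Nuclear Norm for Low Tubal Rank Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of size $n_1\times n_2\times n_3$ and tubal rank $r$ has $d=r(n_1+n_2-r)n_3$ degrees of freedom. The work [Lu *et al.*, 2018] writes the Tensor Nuclear Norm (TNN) as an atomic norm and gives a recovery guarantee from $3d+1$ Gaussian measurements. It is natural to ask whether a better atomic set can lower the factor 3. We prove that it cannot. We give an explicit number $\delta_\star$ such that TNN succeeds with $(1+o(1))\delta_\star$ measurements, while every convex penalty fails on a typical tensor with $(1-\epsilon)\delta_\star$ measurements. For square slices with $r=o(n_1)$, we have $\delta_\star=(3+o(1))d$ for every $n_3$. The penalty need not be a norm, invariant, separable or computable. The lower bound is nonasymptotic, and for well conditioned tensors its exceptional set is exponentially small. It therefore persists when the penalty is picked, after seeing the data, from an exponentially large family. An example shows that the exponent is nearly optimal. The case $n_3=1$ gives the optimality of the matrix nuclear norm.

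## 1 Introduction

A standard way to recover a structured object $\mathcal M$ from a few linear measurements $\Phi(\mathcal M)\in\mathbb R^m$ is to choose a convex penalty $f$ and solve

$$\min_{\mathcal X} f(\mathcal X),\quad\text{s.t. }\Phi(\mathcal X)=\Phi(\mathcal M).\tag{1}$$

For a given $f$ and a Gaussian map $\Phi$, this program is well understood. It changes from failure to success when $m$ passes the statistical dimension of the tangent cone of $f$ at $\mathcal M$ [Chandrasekaran *et al.*, 2012; Amelunxen *et al.*, 2014]. For a square matrix of small rank and the nuclear norm, the change happens at about three times the degrees of freedom [Donoho *et al.*, 2013; Amelunxen *et al.*, 2014]. This theory evaluates a penalty. It does not say which penalty is best.

The choice matters for tensors. For the Tucker rank, the sum of nuclear norms is far from optimal, and other convex penalties can do much better [Mu *et al.*, 2014]. For the tubal rank, which comes from the t-product [Kilmer and Martin, 2011], the work [Lu *et al.*, 2018] bounds the squared Gaussian width for TNN by $3d$. There is reason to expect a better constant. Each atom of TNN lives at a single frequency, so TNN does not use the fact that all Fourier slices obey the same rank bound. Other convex penalties have been proposed, e.g., the tensor tubal norm [Zhang *et al.*, 2013] and weighted sums of TNNs [Zheng *et al.*, 2018].

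In this work, we compare TNN with all convex penalties at once. First, we show that the statistical dimension of any penalty is at least $\delta_\star-o(d)$ at nearly all tensors of tubal rank $r$, and that TNN attains this value. Second, we deduce that program (1) fails below $\delta_\star$, even if $f$ is selected from a large family with full knowledge of $\Phi$ and $\mathcal M$. This covers the random tensors used in the experiments of [Lu *et al.*, 2018]. Third, we give penalties that do beat $\delta_\star$ on an exponentially small set, whose exponent nearly matches our bound.

Two earlier works are closest to ours. The work [Celentano and Montanari, 2022] bounds the asymptotic risk of general convex penalties in regression with i.i.d. scalar coefficients. That model does not contain low rank matrices or tensors. The work [Traonmilin *et al.*, 2024] shows that the $\ell_1$-norm and the nuclear norm are optimal for criteria built from restricted isometry constants. Those criteria concern uniform recovery and do not determine the Gaussian threshold. The lower bounds in [Mu *et al.*, 2014; Oymak *et al.*, 2015] apply to combinations of specified norms. To our knowledge, the sharp threshold over all convex penalties is new even for matrices.

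## 2 Notations and Preliminaries

Throughout, $n_1\ge n_2\ge3$, $n_3\geq 1$ and $1\le r\le n_2/2$. We write

$$p=n_1-r,\qquad q=n_2-r,\qquad d=r(n_1+n_2-r)n_3,\qquad \nu=rn_2n_3 .$$

Note that $\nu\le rn_1n_3\le d\le2rn_1n_3$. The letters $c,C$ denote positive absolute constants. The spectral, Frobenius and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(\omega)}$ be the $\omega$-th frontal slice of its discrete Fourier transform along the third mode. The first $b=\lfloor n_3/2\rfloor+1$ slices determine the others by conjugation. Slice $\omega$ is real if $\omega=1$ or $\omega=n_3/2+1$, and we then set $\beta_\omega=1$. For the other $\omega\le b$, we set $\beta_\omega=2$. Thus $\sum_\omega\beta_\omega=n_3$. The *blocks* of $\mathcal X$ are

$$X_\omega=\sqrt{\beta_\omega/n_3}\,\bar X^{(\omega)},\qquad\omega=1,\dots,b.$$

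We identify a tensor with its list of blocks. This is an isometry for the inner product $\sum_\omega\operatorname{Re}\operatorname{Tr}(X_\omega^*Y_\omega)$. A Gaussian matrix or tensor is *standard* if its real coordinates are i.i.d. $\mathcal N(0,1)$. So a standard Gaussian tensor has independent standard Gaussian blocks. For a real block, "unitary" means orthogonal.

**Definition 1.** *(Tubal rank and TNN) [Lu et al., 2018] The tubal rank of $\mathcal X$ is $\max_\omega\operatorname{rank}(X_\omega)$. Its tensor nuclear norm is $\|\mathcal X\|_*=\sum_\omega\sqrt{\beta_\omega/n_3}\,\|X_\omega\|_*$.*

The tensors whose blocks all have rank exactly $r$ form a smooth manifold $\mathbb V$ of dimension $d$. Let $\mathcal M\in\mathbb V$ have the skinny SVDs $M_\omega=U_\omega\Sigma_\omega V_\omega^*$, and let $T$ be the tangent space at $\mathcal M$. The projection $\mathcal P_{T^\perp}\mathcal X$ has the blocks $(I-U_\omega U_\omega^*)X_\omega(I-V_\omega V_\omega^*)$.

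**Definition 2.** *(Random orientation model) Fix positive numbers $\Sigma=(\sigma_{\omega j})_{\omega\le b,\,j\le r}$. We write $\mathcal M\sim\mathrm{Or}(\Sigma)$ if*

$$M_\omega=\sum_{j=1}^r\sigma_{\omega j}u_{\omega j}v_{\omega j}^*,$$

*where $U_\omega=(u_{\omega j})_j$ and $V_\omega=(v_{\omega j})_j$ are independent, uniformly distributed orthonormal frames. The number of scales $L=L(\Sigma)$ is the number of intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, that contain an entry of $\Sigma$.*

In particular, $L\le2+\log_2(\max\Sigma/\min\Sigma)$.

**Definition 3.** *(Penalty) A penalty is a lower semicontinuous function $f:\mathbb R^{n_1\times n_2\times n_3}\to(-\infty,\infty]$ with convex sublevel sets. It recovers $\mathcal M$ if $\mathcal M$ is the unique solution to (1).*

All atomic norms and all closed convex functions are penalties. Closed convex constraints are included through the value $\infty$.

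**Definition 4.** *(Statistical dimension) [Amelunxen et al., 2014] The tangent cone of $f$ at $\mathcal M$ is $\operatorname{cone}\{\mathcal X-\mathcal M:f(\mathcal X)\le f(\mathcal M)\}$. Its polar is the normal cone*

$$N_f(\mathcal M)=\{\mathcal Y:\langle\mathcal Y,\mathcal X-\mathcal M\rangle\le0\ \text{ whenever }f(\mathcal X)\le f(\mathcal M)\}.$$

*The statistical dimension of the tangent cone is $\delta(f,\mathcal M)=\mathbb E\operatorname{dist}^2(\mathcal G,N_f(\mathcal M))$, where $\mathcal G$ is standard Gaussian.*

The statistical dimension differs from the squared Gaussian width by at most 1. We use the following consequence of Theorem 7.1 in [Amelunxen *et al.*, 2014]. Let $\Phi$ have i.i.d. centered Gaussian entries, and let $\delta=\delta(f,\mathcal M)$ and $\lambda=|m-\delta|$. Except with probability at most

$$4\exp\Big(-\frac{\lambda^2}{8(\delta+\lambda)}\Big),\tag{2}$$

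$f$ recovers $\mathcal M$ if $m>\delta$, and does not recover $\mathcal M$ if $m<\delta$.

## 3 Tensor Nuclear Norm Is an Optimal Atomic Norm

Let $G$ be a standard Gaussian $p\times q$ matrix, real for $\beta=1$ and complex for $\beta=2$, with singular values $\sigma_i(G)$. Define

$$\varphi_\beta(t)=rt^2+\mathbb E\sum_{i=1}^q(\sigma_i(G)-t)_+^2,\qquad t\ge0.$$

Let $t_\omega$ be the minimizer of $\varphi_{\beta_\omega}$, and put

$$\delta_\star=d+\sum_{\omega=1}^b\varphi_{\beta_\omega}(t_\omega),\qquad \|\mathcal X\|_\diamond=\sum_{\omega=1}^bt_\omega\|X_\omega\|_*.$$

Up to scaling, $\|\cdot\|_\diamond$ is TNN with a different weight on the one or two real blocks. For $n_3\le2$, it is a multiple of TNN. The next result applies the nuclear norm calculation of [Amelunxen *et al.*, 2014] block by block.[^1]

**Theorem 1.** *Let $\mathcal M$ range over the tensors of tubal rank at most $r$. Then we have:*

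*(1) $\sup_{\mathcal M}\delta(\|\cdot\|_\diamond,\mathcal M)\le\delta_\star\le27d$;*

*(2) $\sup_{\mathcal M}\delta(\|\cdot\|_*,\mathcal M)\le(1+o(1))\delta_\star$ as $d\to\infty$;*

*(3) as $r/n_2\to0$, uniformly in $n_1$ and $n_3$,*

$$\frac{\delta_\star}{d}=1+\frac{(\sqrt{n_1}+\sqrt{n_2})^2}{n_1+n_2}+o(1).$$

[^1]: We do not rely on Theorem 3 of [Lu *et al.*, 2018]. The spectral norm estimate behind it (Lemma 8 there) omits a term of order $\sqrt{n_3\log n_3}$, as one sees for tensors of size $1\times1\times n_3$.

Our main result is a matching lower bound for every penalty. For $\mathcal M\in\mathbb V$, let $\mathcal E$ be the tensor with blocks $t_\omega U_\omega V_\omega^*$. It is the gradient of $\|\cdot\|_\diamond$ along $\mathbb V$. Define

$$a_f(\mathcal M)=\operatorname{dist}\big(\mathcal E,\ \operatorname{span}\mathcal P_TN_f(\mathcal M)\big).$$

**Theorem 2.** *Let $f$ be any penalty. For Lebesgue almost every $\Sigma$ and every $\epsilon\in(0,1/2]$, a tensor $\mathcal M\sim\mathrm{Or}(\Sigma)$ satisfies*

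$$\delta(f,\mathcal M)\ \ge\ \delta_\star+\tfrac12a_f(\mathcal M)^2-\epsilon d-2\sqrt{n_2/r}\tag{3}$$

*with probability at least $1-\pi_\epsilon$, where*

$$\pi_\epsilon=3L\exp\Big(-\frac{c\,\epsilon\,\nu}{L^2\log(1/\epsilon)}\Big).$$

The exceptional set of $\Sigma$ may depend on $f$. It is irrelevant when the singular values are drawn from a distribution with a density, even if $f$ is designed for that distribution.

The term $a_f^2$ gives a uniqueness statement. We show in the Appendix that $\|\mathcal E\|_F^2\ge cd$, and that $\mathcal P_TN_f(\mathcal M)$ lies in a line for almost every $\mathcal M$. If this line makes an angle $\theta$ with $\mathcal E$, then (3) charges an extra $cd\sin^2\theta$ measurements. So a penalty can tie with TNN only if its slope along $\mathbb V$ is nearly parallel to $\mathcal E$.

Theorem 2 also determines the minimax value up to a small additive error.

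**Corollary 3.** *Let $f$ range over all penalties and $\mathcal M$ over the tensors of tubal rank at most $r$. Then*

$$\delta_\star-2\sqrt{n_2/r}-C\frac{n_1}{n_2}\log\nu\ \le\ \inf_f\sup_{\mathcal M}\delta(f,\mathcal M)\ \le\ \delta_\star.$$

For $n_1=n_2$ and $r=o(n_1)$, both sides are $(3+o(1))d$. Hence no choice of the atomic set lowers the constant 3 in the width bound of [Lu *et al.*, 2018].

The proof of Theorem 2 compares tensors with one another. Suppose that $f$ beats $\delta_\star$ on a set which is not too small. We split this set at the median of $f$ and start from a tensor in the upper half. We exchange some of its singular vectors with leading singular vectors of $\mathcal P_{T^\perp}\mathcal G$. This move stays in a face of the $\|\cdot\|_\diamond$ ball and preserves the uniform measure. By concentration of measure, it ends close to the lower half. This produces a descent direction of $f$ that is well correlated with $\mathcal G$, which contradicts the assumed saving.

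## 4 Limits of Convex Recovery from Gaussian Measurements

In this section, $\Phi:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ has i.i.d. centered Gaussian entries and is independent of $\mathcal M$.

**Theorem 4.** *Let $\mathcal F$ be a finite family of penalties and $\epsilon\in(0,1/2]$. Suppose that*

$$m\le\delta_\star-2\epsilon d-2\sqrt{n_2/r}.$$

*For almost every $\Sigma$ and $\mathcal M\sim\mathrm{Or}(\Sigma)$, we have*

$$\mathbb P[\text{some }f\in\mathcal F\text{ recovers }\mathcal M]\le|\mathcal F|\big(\pi_\epsilon+4e^{-c\epsilon^2d}\big).$$

For fixed $\epsilon$ and bounded $L$, the right side tends to zero whenever $\nu\to\infty$ and $\log|\mathcal F|=o(\nu)$. Thus no tuning of weights or transforms that is described by $o(\nu)$ bits can move the threshold, even if the tuning has access to $\mathcal M$.

We now specialize to the model in Section 6 of [Lu *et al.*, 2018]. Here $*$ is the t-product, which multiplies the corresponding Fourier slices.

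**Theorem 5.** *Let $\mathcal M=\mathcal P*\mathcal Q$, where $\mathcal P\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal Q\in\mathbb R^{r\times n_2\times n_3}$ are independent standard Gaussian tensors. Fix $\epsilon\in(0,1)$ and let $\nu\to\infty$. With probability tending to one, we have:*

*(1) **success of TNN:** if $m\ge(1+\epsilon)\delta_\star$, then TNN recovers $\mathcal M$;*

*(2) **failure of all penalties:** if $m\le(1-\epsilon)\delta_\star$ and $\mathcal F$ is any deterministic family of at most $\exp(\nu/\log^3\nu)$ penalties, then no member of $\mathcal F$ recovers $\mathcal M$.*

The theorem includes matrices, cubic tensors, and slices of fixed size with $n_3\to\infty$.

## 5 Penalties That Win on Rare Tensors

The exceptional set in Theorem 2 cannot be removed. A penalty can contain a guess of the singular vectors at a few frequencies, and it gains when the guess is roughly right. We insert the guess by subtracting a correlation term, as [Zhang *et al.*, 2017] does for sparse vectors.

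**Theorem 6.** *For every $1\le k\le b$, there is a convex penalty $f$ such that, for every $\Sigma$ and $\mathcal M\sim\mathrm{Or}(\Sigma)$,*

$$\mathbb P\big[\delta(f,\mathcal M)\le\delta_\star-c\,krn_1\big]\ge\exp(-C\,krn_1).$$

Take $k$ to be a large constant multiple of $\epsilon n_3$, where $C/n_3\le\epsilon\le c$. For $n_1=O(n_2)$ and bounded $L$, this shows that the exponent in $\pi_\epsilon$ is optimal up to the factor $\log(1/\epsilon)$.

## 6 Conclusion

This paper determines, to leading order, the least number of Gaussian measurements with which a convex penalty can recover a typical low tubal rank tensor. TNN attains it. In particular, for square slices of small rank, the factor 3 in [Lu *et al.*, 2018] is a cost of convexity itself.

Our results concern exact recovery with $r\le n_2/2$. They do not cover nonconvex sublevel sets, or penalties that depend on the data without restriction, as in iterative reweighting. We do not know whether the dependence on $L$ in Theorem 2 is necessary.

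## Appendix

We use two standard Gaussian facts. First, a 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and it exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. Second, a real standard Gaussian $p\times q$ matrix has expected spectral norm at most $\sqrt p+\sqrt q$ [Vershynin, 2010]. So $\mathbb E\|G\|\le4\sqrt{n_1}$ over both fields.

Fix $\mathcal M\in\mathbb V$, and let $\mathcal G$ be standard Gaussian. In suitable orthonormal bases, block $\omega$ of $\mathcal P_{T^\perp}\mathcal G$ is a standard Gaussian $p\times q$ matrix. Write its SVD as $\sum_i\gamma_{\omega i}x_{\omega i}z_{\omega i}^*$, and define

$$s_{\omega i}=(\gamma_{\omega i}-t_\omega)_+,\qquad S_\omega=\sum_is_{\omega i}x_{\omega i}z_{\omega i}^*,\qquad \mathcal Y^\circ=\mathcal E+\mathcal P_{T^\perp}\mathcal G-\mathcal S.$$

Then $\|Y^\circ_\omega\|=t_\omega$. Each pair $(u_{\omega j},v_{\omega j})$, and each pair $(x_{\omega i},z_{\omega i})$ with $s_{\omega i}>0$, is a singular pair of $Y^\circ_\omega$ with singular value $t_\omega$. Moreover,

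$$\mathcal G-\mathcal Y^\circ=\mathcal P_T\mathcal G-\mathcal E+\mathcal S,\qquad\mathbb E\|\mathcal G-\mathcal Y^\circ\|_F^2=\delta_\star.\tag{4}$$

## A Proof of Theorem 1

### A.1 A Lemma

**Lemma 7.** *Fix $\omega$ and drop it from the notation. Let $w=\max\{\|S\|,\|S\|_*/r\}$. Then*

$$\mathbb E\|S\|_*=rt,\qquad\operatorname{Var}\|S\|_*\le q,\qquad\frac{\sqrt{n_1}}{22}\le t\le5\sqrt{n_1},\qquad\varphi_\beta(t)\le26rn_1.$$

*For every $\Lambda\ge1$, we also have $\mathbb E\big[w^2\,1\{w>\Lambda\sqrt{n_1}\}\big]\le Cn_1e^{-c\Lambda^2}$.*

*Proof.* The function $\varphi_\beta$ is strictly convex and $\varphi_\beta'(0)<0$. The first identity is the equation $\varphi_\beta'(t)=0$. The vector of singular values is a 1-Lipschitz function of $G$. So $\|S\|_*$ is $\sqrt q$-Lipschitz, which gives the variance bound.

Suppose that $t>5\sqrt{n_1}$. By using $(x-a)_+\le x^2/(4a)$, we get

$$rt\le q\,\mathbb E\big(\|G\|-\mathbb E\|G\|-\sqrt{n_1}\big)_+\le\frac{q}{4\sqrt{n_1}},$$

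which is a contradiction. For the lower bound, note that $rt\ge\mathbb E\|G\|_*-qt$. Since $\|G\|_F^2\le\|G\|\|G\|_*$, the Cauchy–Schwarz inequality gives

$$n_2t\ge\mathbb E\|G\|_*\ge\frac{(\mathbb E\|G\|_F)^2}{\mathbb E\|G\|}\ge\frac{pq-1}{4\sqrt{n_1}}\ge\frac{3n_2\sqrt{n_1}}{64},$$

where we use $pq\ge\max\{4,n_1n_2/4\}$. Next, $\varphi_\beta(t)\le\varphi_\beta(5\sqrt{n_1})\le25rn_1+q$.

Finally, $w/\sqrt{n_1}$ is 1-Lipschitz and has mean at most $(\mathbb E\|G\|+t)/\sqrt{n_1}\le9$. The last claim follows from Gaussian concentration. □

In particular, $\|\mathcal E\|_F^2=r\sum_\omega t_\omega^2\ge cd$.

### A.2 Proof of Theorem 1

*Proof.* If a block of $\mathcal M$ has rank less than $r$, extend its singular vectors to frames with $r$ columns. The tensor $\mathcal Y^\circ$ is a subgradient of $\|\cdot\|_\diamond$ at $\mathcal M$, so it belongs to the normal cone. Part (1) follows from (4) and Lemma 7.

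Put $\psi_\beta(\tau)=\varphi_\beta(\sqrt\beta\,\tau)/\beta$. The same argument with the thresholds $\sqrt{\beta_\omega}\,\tau$ gives

$$\delta(\|\cdot\|_*,\mathcal M)\le d+\min_\tau\sum_\omega\beta_\omega\psi_{\beta_\omega}(\tau),\qquad\text{while}\qquad\delta_\star=d+\sum_\omega\beta_\omega\min_\tau\psi_{\beta_\omega}(\tau).$$

It suffices to prove (2) and (3) along a further subsequence of any given sequence of dimensions. If $n_1$ is bounded, take $\tau$ to be the minimizer of $\psi_2$. The real blocks then contribute $O(1)=o(d)$, and (2) holds.

So assume that $n_1\to\infty$, $q/p\to\gamma\in[0,1]$ and $r/q\to\rho\in[0,1]$. Over both fields, the expected empirical law of the singular values of $G/\sqrt{\beta p}$ converges, together with its second moment, to the same law $\mu_\gamma$. This is the Marchenko–Pastur law of singular values, or the point mass at 1 if $\gamma=0$. The right endpoint of its support is $1+\sqrt\gamma$, which is also the limit of $\mathbb E\|G\|/\sqrt{\beta p}$ [Bai and Silverstein, 2010; Vershynin, 2010].

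If $\rho>0$, then for both values of $\beta$,

$$\frac{\psi_\beta(u\sqrt p)}{rp}\to u^2+\frac1\rho\int(x-u)_+^2\,d\mu_\gamma(x).$$

These functions are convex, so their minima converge. One value of $u$ is asymptotically optimal for both fields, and (2) follows.

If $\rho=0$, consider the second term of $\psi_\beta(u\sqrt p)/(rp)$. It tends to infinity uniformly for $u\le u_0<1+\sqrt\gamma$. For fixed $u>1+\sqrt\gamma$, it tends to zero by the concentration of $\|G\|$. Hence both minima are $(1+o(1))rp(1+\sqrt\gamma)^2$, and common values of $u$ approach them. This proves (2). It also proves (3), since $p(1+\sqrt\gamma)^2\sim(\sqrt{n_1}+\sqrt{n_2})^2$ and $d\sim r(n_1+n_2)n_3$. □

## B Proof of Theorem 2

We first give four lemmas in subsection B.1, and then combine them in subsection B.2. Let $\mathcal Y$ be the projection of $\mathcal G$ onto $N_f(\mathcal M)$. Define the tensors $\mathcal D$ and $\mathcal H$ by

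$$\mathcal D=\mathcal Y-\mathcal Y^\circ,\qquad H_\omega=S_\omega-\frac{\|S_\omega\|_*}{r}U_\omega V_\omega^*.$$

We write $\mathbb E_{\mathcal G}$ for the expectation over $\mathcal G$ with $\mathcal M$ fixed.

### B.1 Some Lemmas

Call $\mathcal M\in\mathbb V$ *regular* if $\operatorname{span}\mathcal P_TN_f(\mathcal M)$ has dimension at most one. The first lemma uses the classical cone criterion for Lipschitz graphs, see [Mattila, 1995].

**Lemma 8.** *For almost every $\Sigma$, a tensor $\mathcal M\sim\mathrm{Or}(\Sigma)$ is regular almost surely.*

*Proof.* Take a smooth chart $x\mapsto\mathcal M(x)$ of $\mathbb V$, and let $F(x)=f(\mathcal M(x))$. For a nonzero $v\in\mathbb Q^d$ and an integer $k\geq1$, let $C_{v,k}$ be the open cone of vectors that make an angle less than $1/k$ with $v$. Let $Z_{v,k}$ be the set of $x$ such that

$$F(x')>F(x)\quad\text{whenever}\quad x'-x\in C_{v,k}\cup(-C_{v,k})\ \text{ and }\ 0<\|x'-x\|_2<1/k.$$

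Two points of $Z_{v,k}$ at distance less than $1/k$ cannot differ by a vector of $C_{v,k}$, since each would have a larger value of $F$ than the other. So $Z_{v,k}$ is locally contained in a Lipschitz graph over $v^\perp$, and it has measure zero.

Suppose that $\mathcal M(x)$ is not regular. Then there are $\mathcal Y_1,\mathcal Y_2\in N_f(\mathcal M(x))$ with linearly independent projections onto $T$. So some rational $v$ satisfies

$$\langle\mathcal Y_1,\partial_v\mathcal M(x)\rangle>0>\langle\mathcal Y_2,\partial_v\mathcal M(x)\rangle.$$

For large $k$ and every $x'$ as above, one of the two numbers $\langle\mathcal Y_i,\mathcal M(x')-\mathcal M(x)\rangle$ is positive. By the definition of the normal cone, $F(x')>F(x)$. Thus $x\in Z_{v,k}$.

The irregular points therefore form a null subset of $\mathbb V$. The map from the frames and singular values to $\mathbb V$ is a submersion wherever the singular values within each block are distinct. So the preimage of this null set is null, and Fubini's theorem completes the proof. □

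**Lemma 9.** *If $\mathcal M$ is regular, then*

$$\delta_\star-\delta(f,\mathcal M)\le2\,\mathbb E_{\mathcal G}\langle\mathcal D,\mathcal H\rangle-\mathbb E_{\mathcal G}\|\mathcal D\|_F^2+2\sqrt{n_2/r}.$$

*Proof.* By (4), we have $\mathcal G-\mathcal Y^\circ=\mathcal H+\mathcal R$, where

$$R_\omega=(\mathcal P_T\mathcal G)_\omega+\big(\|S_\omega\|_*/r-t_\omega\big)U_\omega V_\omega^*.$$

Expanding $\delta(f,\mathcal M)=\mathbb E_{\mathcal G}\|\mathcal G-\mathcal Y^\circ-\mathcal D\|_F^2$ gives

$$\delta_\star-\delta(f,\mathcal M)=2\,\mathbb E_{\mathcal G}\langle\mathcal D,\mathcal H+\mathcal R\rangle-\mathbb E_{\mathcal G}\|\mathcal D\|_F^2.$$

The tensor $\mathcal R$ lies in $T$, and it has mean zero by Lemma 7. By regularity, there is a unit tensor $\mathcal Z\in T$, not depending on $\mathcal G$, with $\mathcal P_T\mathcal Y=\langle\mathcal Y,\mathcal Z\rangle\mathcal Z$. Since $\mathcal P_T\mathcal Y^\circ=\mathcal E$ is constant, we have

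$$\mathbb E_{\mathcal G}\langle\mathcal D,\mathcal R\rangle=\operatorname{Cov}\big(\langle\mathcal Y,\mathcal Z\rangle,\langle\mathcal R,\mathcal Z\rangle\big).$$

Projection onto a closed convex set is 1-Lipschitz, so $\operatorname{Var}\langle\mathcal Y,\mathcal Z\rangle\le1$. The variables $\mathcal P_T\mathcal G,S_1,\dots,S_b$ are independent. So Lemma 7 gives

$$\operatorname{Var}\langle\mathcal R,\mathcal Z\rangle\le1+\frac q{r^2}\sum_\omega\langle Z_\omega,U_\omega V_\omega^*\rangle^2\le1+\frac qr=\frac{n_2}r.$$

The covariance is therefore at most $\sqrt{n_2/r}$. □

For the next lemma, we use Theorem 5.17 in [Meckes, 2019]. Let $\Gamma$ be a finite product of groups $SO(k)$ and $SU(k)$ with all $k\ge k_0$. Equip it with the Haar probability measure $\mu$ and the $\ell_2$-sum of the Frobenius metrics. Then every 1-Lipschitz function $F$ satisfies

$$\mu(F\ge\mathbb E_\mu F+u)\le e^{-(k_0-2)u^2/24}.$$

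**Lemma 10.** *Let $k_0\ge q+1$ and $K\ge1$. Suppose that $B\subset\Gamma$ has $\mu(B)\ge e^{-K}$, and that a random $h'\in\Gamma$ has density at most $e^K$ with respect to $\mu$. Then $\mathbb E\operatorname{dist}^2(h',B)\le768K/n_2$.*

*Proof.* Our assumptions on $r$ and $n_2$ give $k_0-2\ge q-1\ge n_2/4$. Let $F=\operatorname{dist}(\cdot,B)$. Since $F$ vanishes on $B$, concentration for $-F$ gives $\mathbb E_\mu F\le\sqrt{96K/n_2}$. Concentration for $F$ and the density bound then give

$$\mathbb P\Big[F(h')\ge2\sqrt{96(K+u)/n_2}\Big]\le e^{-u},\qquad u\ge0.$$

Integrating, we get $\mathbb EF(h')^2\le384(K+1)/n_2$. □

Now fix $\Sigma$ and $\Lambda\ge1$. With $w_\omega$ as in Lemma 7, let $\chi_\omega=1\{w_\omega\le\Lambda\sqrt{n_1}\}$. For a set $J$ of pairs $(\omega,j)$, let $J_\omega=\{j:(\omega,j)\in J\}$, and define $\mathcal H^J$ by

$$H^J_\omega=\frac{\chi_\omega}{r}\sum_{j\in J_\omega}\big(S_\omega-\|S_\omega\|_*\,u_{\omega j}v_{\omega j}^*\big).$$

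The following lemma is the main step.

**Lemma 11.** *Suppose that $J$ is nonempty and $\sigma_{\omega j}\in[\sigma,2\sigma)$ for all $(\omega,j)\in J$. Let $K\ge1$ and $\eta\in(0,1]$. With probability at least $1-2e^{-K}$ over the frames of $\mathcal M\sim\mathrm{Or}(\Sigma)$,*

$$2\,\mathbb E_{\mathcal G}\langle\mathcal D,\mathcal H^J\rangle-\eta\,\mathbb E_{\mathcal G}\|\mathcal D\|_F^2\le\frac{C_0\Lambda^2Kn_1}{\eta\,n_2},\tag{5}$$

*where $C_0=29\cdot769$.*

*Proof.* **Splitting the bad set.** Realize $U_\omega$ and $V_\omega$ as the first $r$ columns of independent Haar unitary matrices. Let $W$ be the list of all these unitary matrices. For each $\omega$ with $J_\omega\ne\emptyset$, consider the unitary matrices of sizes $n_1$ and $n_2$ that have determinant one and fix the basis vectors $e_j$ with $j\le r$, $j\notin J_\omega$. Let $\Gamma$ be the product of these groups. Its factors are special orthogonal or special unitary groups of size at least $q+1$.

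For an independent Haar element $h\in\Gamma$, the list $Wh$ has the same law as $W$. So it suffices to fix $W$ and bound the probability over $h$. Let $\mathcal M(h)$ be the tensor whose frames are given by $Wh$.

Let $A\subset\Gamma$ be the set where (5) fails, and suppose that $\mu(A)>2e^{-K}$. Let $f_0\in(-\infty,\infty]$ be a median of $f(\mathcal M(h))$ on $A$. Both

$$A_+=\{h\in A:f(\mathcal M(h))\ge f_0\}\quad\text{and}\quad A_-=\{h\in A:f(\mathcal M(h))\le f_0\}$$

have measure at least $e^{-K}$.

Draw $h$ uniformly from $A_+$, and put $\mathcal M=\mathcal M(h)$. Generate $\mathcal G$ by drawing its coordinates in the bases $Wh$ as a standard Gaussian tensor $\mathcal G^0$, independent of $h$. Given $h$, the tensor $\mathcal G$ is standard Gaussian. The numbers $s_{\omega i}$ and $\chi_\omega$, and the coordinates of $x_{\omega i}$ and $z_{\omega i}$ in these bases, are functions of $\mathcal G^0$ alone.

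**Exchanging singular vectors.** Put $\lambda=\sigma/(\Lambda\sqrt{n_1})$. For each $\omega$, consider the matrix

$$\Pi_{ji}=\chi_\omega\frac{\lambda s_{\omega i}}{r\sigma_{\omega j}},\qquad j\in J_\omega,\quad i\le q.$$

Its row sums are at most $\chi_\omega\lambda\|S_\omega\|_*/(r\sigma)\le1$. Its column sums are at most $\chi_\omega\lambda\|S_\omega\|/\sigma\le1$. A nonnegative matrix with these properties is a convex combination of partial permutation matrices [Mirsky, 1959]. So we can draw a partial matching which contains each pair $(j,i)$ with probability $\Pi_{ji}$.

For each matched pair, replace $(u_{\omega j},v_{\omega j})$ by $(x_{\omega i},z_{\omega i})$ and keep $\sigma_{\omega j}$. The new frames are orthonormal. The resulting tensor $\mathcal M'$ satisfies

$$\mathbb E[\mathcal M'-\mathcal M\mid h,\mathcal G]=\lambda\mathcal H^J.\tag{6}$$

We can write $\mathcal M'=\mathcal M(h')$ with $h'=hg$, where $g\in\Gamma$ depends only on $\mathcal G^0$ and the matchings. Indeed, the first $r$ columns of each factor of $g$ are the coordinates of the new frame. We complete them to a unitary matrix, and rescale the last column to make the determinant one. Since $g$ is independent of $h$ and $\mu$ is right invariant, $h'$ has density at most $e^K$.

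**Moving to the lower half.** Choose $h''$ from a countable dense subset of $A_-$ so that $\varrho=\operatorname{dist}(h',h'')$ satisfies $\varrho^2\le\operatorname{dist}^2(h',A_-)+1/n_2$. By Lemma 10,

$$\mathbb E\varrho^2\le769K/n_2.\tag{7}$$

Let $\mathcal M''=\mathcal M(h'')$. Then $f(\mathcal M'')\le f_0\le f(\mathcal M)$. Since $\mathcal Y\in N_f(\mathcal M)$, we have

$$0\ge\langle\mathcal Y,\mathcal M''-\mathcal M\rangle=\langle\mathcal Y^\circ,\mathcal M''-\mathcal M\rangle+\langle\mathcal D,\mathcal M'-\mathcal M\rangle+\langle\mathcal D,\mathcal M''-\mathcal M'\rangle.\tag{8}$$

The three tensors $\mathcal M,\mathcal M',\mathcal M''$ share all singular vectors outside $J$.

We show that the first term in (8) is of second order in $\varrho$. Fix $(\omega,j)\in J$. Let $(u',v')$ and $(u'+\xi,v'+\zeta)$ be the corresponding singular pairs of $\mathcal M'$ and $\mathcal M''$. A matched index $i$ has $s_{\omega i}>0$. So, whether or not $j$ was matched, $Y^\circ_\omega v'=t_\omega u'$ and $(Y^\circ_\omega)^*u'=t_\omega v'$. All four singular vectors have unit length, and hence

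$$\begin{aligned}\operatorname{Re}\,(u'+\xi)^*Y^\circ_\omega(v'+\zeta)&=t_\omega-\frac{t_\omega}2\big(\|\xi\|_2^2+\|\zeta\|_2^2\big)+\operatorname{Re}\,\xi^*Y^\circ_\omega\zeta\\&\ge t_\omega-t_\omega\big(\|\xi\|_2^2+\|\zeta\|_2^2\big).\end{aligned}$$

On the other hand, $u_{\omega j}^*Y^\circ_\omega v_{\omega j}=t_\omega$. We multiply by $\sigma_{\omega j}<2\sigma$, sum over $J$, and use $t_\omega\le5\sqrt{n_1}$. This gives

$$\langle\mathcal Y^\circ,\mathcal M''-\mathcal M\rangle\ge-10\sigma\sqrt{n_1}\,\varrho^2.$$

For the last term in (8), note that

$$\|M''_\omega-M'_\omega\|_F\le2\sigma\big(\|U''_\omega-U'_\omega\|_F+\|V''_\omega-V'_\omega\|_F\big).$$

So $\|\mathcal M''-\mathcal M'\|_F\le3\sigma\varrho$.

Now take the expectation of (8) over all the randomness, use (6), and divide by $\lambda/2$. We obtain

$$2\,\mathbb E\langle\mathcal D,\mathcal H^J\rangle\le20\Lambda n_1\mathbb E\varrho^2+6\Lambda\sqrt{n_1\,\mathbb E\varrho^2\ \mathbb E\|\mathcal D\|_F^2}\le\frac{29\Lambda^2n_1}{\eta}\mathbb E\varrho^2+\eta\,\mathbb E\|\mathcal D\|_F^2.$$

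By (7), inequality (5) holds on average over $h\in A_+$. But it fails at every point of $A_+$. This contradiction proves the lemma. □

### B.2 Proof of Theorem 2

*Proof.* Fix $\Sigma$ for which Lemma 8 holds. Partition the pairs $(\omega,j)$ into the dyadic classes $J_1,\dots,J_L$ of Definition 2. Then

$$\mathcal H=\sum_{l=1}^L\mathcal H^{J_l}+\mathcal H^>,\qquad H^>_\omega=(1-\chi_\omega)H_\omega.$$

We have $\|H_\omega\|_F^2=\|S_\omega\|_F^2+\|S_\omega\|_*^2/r\le2rw_\omega^2$. Take $\Lambda^2=C_1\log(1/\epsilon)$ with a large absolute constant $C_1$. By Lemma 7,

$$2\,\mathbb E_{\mathcal G}\langle\mathcal D,\mathcal H^>\rangle-\tfrac14\mathbb E_{\mathcal G}\|\mathcal D\|_F^2\le4\,\mathbb E_{\mathcal G}\|\mathcal H^>\|_F^2\le Cde^{-c\Lambda^2}\le\frac{\epsilon d}2.\tag{9}$$

Put $K=\epsilon\nu/(8C_0L^2\Lambda^2)$, and choose the constant in $\pi_\epsilon$ so that $\pi_\epsilon=3Le^{-K}$. If $K<1$, there is nothing to prove. Otherwise, apply Lemma 11 to each class with $\eta=1/(4L)$. With probability at least $1-2Le^{-K}$, we get

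$$2\sum_{l=1}^L\mathbb E_{\mathcal G}\langle\mathcal D,\mathcal H^{J_l}\rangle-\tfrac14\mathbb E_{\mathcal G}\|\mathcal D\|_F^2\le4C_0L^2\Lambda^2K\frac{n_1}{n_2}=\frac{\epsilon rn_1n_3}2\le\frac{\epsilon d}2.\tag{10}$$

Combining Lemma 9, (9) and (10), we have

$$\delta(f,\mathcal M)\ge\delta_\star+\tfrac12\mathbb E_{\mathcal G}\|\mathcal D\|_F^2-\epsilon d-2\sqrt{n_2/r}.$$

Finally, $\|\mathcal D\|_F\ge\|\mathcal P_T\mathcal Y-\mathcal E\|_F\ge a_f(\mathcal M)$. □

## C Proofs of Corollary 3 and Theorems 4 and 5

*Proof of Corollary 3.* The upper bound is part (1) of Theorem 1. For the lower bound, fix $f$. The set of $\Sigma$ with $L=1$ has positive measure, so Theorem 2 applies to one of them. Take $\epsilon=C_2\log\nu/\nu$ with $C_2$ large. If $\epsilon\le1/2$, then $\pi_\epsilon<1$, so some $\mathcal M$ satisfies (3). If $\epsilon>1/2$, then $\delta_\star-54\epsilon d\le0$. In both cases, the claim follows from $\epsilon d\le2C_2(n_1/n_2)\log\nu$. □

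*Proof of Theorem 4.* Fix $f\in\mathcal F$. By Theorem 2, $\lambda=\delta(f,\mathcal M)-m\ge\epsilon d$ except with probability $\pi_\epsilon$. On this event, (2) bounds the conditional probability of recovery by $4\exp(-\lambda^2/(8m+16\lambda))$. This expression decreases in $\lambda$, and $m\le27d$. So it is at most $4e^{-\epsilon^2d/224}$. A union bound over $\mathcal F$ completes the proof. □

*Proof of Theorem 5.* Part (1) follows from Theorem 1 and (2), since $\delta_\star\ge d\ge\nu\to\infty$.

For part (2), note that $M_\omega=\sqrt{n_3/\beta_\omega}\,P_\omega Q_\omega$, with independent standard Gaussian factors. Matrix multiplication is a submersion from the pairs of full rank factors onto the matrices of rank $r$. So $\mathcal M$ has a density on $\mathbb V$, and its singular values $\Sigma$ have a density. By unitary invariance, the law of $\mathcal M$ given $\Sigma$ is $\mathrm{Or}(\Sigma)$.

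It remains to bound $L$. Let $F$ be one of the $n\times r$ matrices $P_\omega$ or $Q_\omega^*$, so that $n\ge2r$. By Markov's inequality, $\|F\|_F^2\le n\nu^3$ except with probability $2r\nu^{-3}$. The distance from a column of $F$ to the span of the others is a chi variable with at least $n/2$ degrees of freedom. It is below $\sqrt n\,\nu^{-3}$ with probability at most $C\nu^{-3}$. The least singular value of $F$ is at least the least such distance divided by $\sqrt r$.

By a union bound, all nonzero singular values of all $P_\omega Q_\omega/\sqrt{n_1n_2}$ lie in $[\nu^{-7},\nu^3]$, except with probability $C\nu^{-2}$. Hence $L\le C\log\nu$ with probability tending to one. Condition on such a $\Sigma$. For large $\nu$, we have

$$\delta_\star-m\ge\epsilon d\ge\epsilon d/2+2\sqrt{n_2/r}.$$

So Theorem 4 applies with $\epsilon/4$. For a constant $c_\epsilon>0$, it bounds the probability of recovery by $|\mathcal F|\exp(-c_\epsilon\nu/\log^2\nu)$, which tends to zero. □

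## D Proof of Theorem 6

*Proof.* For $\omega\le k$, fix orthonormal frames $U^0_\omega$ and $V^0_\omega$ with $r$ columns. Let $\mathcal E^0$ have the blocks $t_\omega U^0_\omega(V^0_\omega)^*$ for $\omega\le k$, and zero blocks otherwise. Define

$$f(\mathcal X)=\|\mathcal X\|_\diamond-\langle\mathcal E^0,\mathcal X\rangle.$$

Then $\mathcal Y^\circ-\mathcal E^0$ is a subgradient of $f$ at $\mathcal M$. By symmetry, $\mathbb E\mathcal S=0$. So (4) gives

$$\delta(f,\mathcal M)\le\delta_\star-2\langle\mathcal E,\mathcal E^0\rangle+\|\mathcal E^0\|_F^2=\delta_\star-\sum_{\omega\le k}t_\omega^2\Big(r-\|U_\omega V_\omega^*-U^0_\omega(V^0_\omega)^*\|_F^2\Big).$$

Suppose that $\|U_\omega-U^0_\omega\|\le1/4$ and $\|V_\omega-V^0_\omega\|\le1/4$ for all $\omega\le k$. Then each bracket is at least $3r/4$. By Lemma 7, the sum is at least $ckrn_1$.

By a volume argument, the $n\times r$ orthonormal frames have a $1/4$-net in the spectral norm with at most $9^{2nr}$ points. By invariance, all balls of radius $1/4$ centered at frames have the same measure, which is therefore at least $9^{-2nr}$. So the above event has probability at least $9^{-2kr(n_1+n_2)}$. □
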